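\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rsat}{R^{\mathrm{sat}}}
\newcommand{\PI}{\mathrm{PI}}

\title{Assortment Optimization Under the Ising Model with Few Substitutes: The Exact Price of Keeping All Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When customers buy baskets according to the Ising model, margins are nonnegative, and no two products are substitutes, it is known to be optimal to offer every product. We determine how far this result extends when at most $k$ products take part in a negative interaction. A natural policy keeps all other products and optimizes over these $k$. We show that its worst-case loss factor is exactly a constant $\Gamma_k$, defined by a packing problem on antichains. Its first values are $1,1,2,4$, and $\Gamma_k=(1-\Theta(1/k))\binom{k}{\lfloor k/2\rfloor}$. We then prove that, for every fixed $k\ge3$, achieving any constant factor below $\Gamma_k$ is NP-hard, even on instances whose expected profits can be estimated efficiently to any relative accuracy. On such instances, $\Gamma_k$ is therefore the exact approximation threshold unless $\mathrm{P}=\mathrm{NP}$. With $m$ negative interactions, both the loss and the threshold are $O(3^m/\sqrt m)$ and are at least the maximum number of prime implicants of a Boolean function of $m$ variables, which is $\Omega(3^m/m)$.

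\smallskip
\noindent\textit{Keywords:} assortment optimization; Ising model; multi-purchase choice; hardness of approximation
\end{abstract}

\section{Introduction}

A retailer who reviews a large portfolio needs to know which products deserve attention. Products that compete with one another are obvious candidates for removal, since dropping one may steer demand toward a more profitable rival. A product that competes with nothing seems safe. If all such products could be kept without further analysis, a portfolio with thousands of items and a handful of substitutes would leave only a handful of decisions.

Vasilyev et al.\ (2025) gave this reasoning a formal basis. They modeled baskets with the binary Ising model, in which positive edges join complements and negative edges join substitutes. They proved that a connected component without negative edges should be offered in full, and suggested that nearly all products should be offered when negative edges are few. They also showed that the general problem is NP-hard. These results leave open what happens when the model has a small, nonzero amount of substitution.

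In this paper, we answer that question in the worst case, for nonnegative margins and unconstrained assortments. Suppose that at most $k$ products are incident to a negative edge, and consider the best of the $2^k$ assortments that keep all remaining products. We prove that it earns at least a $1/\Gamma_k$ fraction of the optimal profit and that this fraction is best possible (Theorem~\ref{thm:price}). The constant $\Gamma_k$ does not depend on the size of the portfolio or on the strength of the interactions. We have $\Gamma_2=1$, so one negative edge costs nothing. However, $\Gamma_3=2$ and $\Gamma_4=4$, and $\Gamma_k$ is asymptotic to the central binomial coefficient.

Our main lower bound shows that a more elaborate algorithm cannot avoid this loss. For every fixed $k\ge3$ and $\varepsilon>0$, it is NP-hard to find an assortment within a factor $\Gamma_k-\varepsilon$ of the optimum (Theorem~\ref{thm:hard}). The partition function is not the source of this difficulty, since profits in our instances can be estimated efficiently to any relative accuracy. Whenever such estimates are available, enumerating the $2^k$ assortments gives the factor $\Gamma_k+\varepsilon$, so the two bounds meet.

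We also study the dependence on the number $m$ of negative edges. Here we determine the exponential rate, which is $3^m$, with upper and lower bounds that differ by a factor $O(\sqrt m)$ (Theorem~\ref{thm:edges}). Finally, when profits cannot be estimated, a simple random assortment achieves the factor $\min\{2^k,3^m\}$ in expectation (Proposition~\ref{prop:random}).

Section~\ref{sec:lit} discusses related work. Section~\ref{sec:model} introduces the model and the constant $\Gamma_k$. Section~\ref{sec:ao} states the results and explains the construction behind the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

The binary Ising model coincides with the multivariate logit model of basket choice (Russell and Petersen, 2000). Most work on the associated assortment problem restricts the baskets that a customer may buy. Tulabandhula et al.\ (2023) proved NP-completeness for baskets of at most two products. Chen et al.\ (2022) obtained a $0.74$-approximation for two product categories, along with inapproximability results for several extensions. Jasin et al.\ (2024) developed approximation schemes for interactions defined at the level of categories. More recently, He et al.\ (2026) allowed an arbitrary list of feasible baskets and proved that the problem with $n$ products is NP-hard to approximate within $O(n^{1-\varepsilon})$. Their hardness result places no bound on the number of competing products.

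The closest work is that of Vasilyev et al.\ (2025), who allowed all $2^n$ baskets. Their Theorem~2 is the case of no negative edges, and their hardness argument rests on the difficulty of computing the partition function. A related problem is influence maximization, in which a limited number of spins of an Ising model may be fixed. Chen and Mossel (2024) located a computational phase transition for it on bounded-degree graphs, with hardness again derived from the estimation of marginals. Estimation is a separate obstacle even without negative edges: with arbitrary fields, approximating the partition function is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007).

Our proofs use several established ideas. The upper bounds combine the inequality of Fortuin et al.\ (1971) with random chains in the manner of Lubell (1966). The estimates of our constants use the Tur\'an systems of Pikhurko (2025) and the count of prime implicants of Chandra and Markowsky (1978). The reduction starts from the hypergraph vertex cover theorem of Dinur et al.\ (2005). It uses rarely purchased products with high margins, as in Aouad et al.\ (2018), auxiliary variables that express higher-order terms through pairwise ones, as in Ishikawa (2011), and sampling along lines, as in Chor and Goldreich (1989).

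In contrast to these studies, we measure an instance by the amount of substitution it contains and leave its positive interactions unrestricted. We are not aware of published approximation guarantees or lower bounds in terms of $k$ or $m$.

\section{Model Formulation}\label{sec:model}

\subsection{The Ising Model and the Assortment Problem}

Let $\N$ be a set of $n$ products with margins $r_j\ge0$, and let $\theta$ be a symmetric matrix. A basket $Y\subseteq\N$ has weight and profit
\[
w(Y)=\exp\Bigl(\sum_{i\in Y}\theta_{ii}+\sum_{i\ne j,\ i,j\in Y}\theta_{ij}\Bigr),\qquad r(Y)=\sum_{j\in Y}r_j .
\]
A customer who is offered $S$ buys $Y\subseteq S$ with probability proportional to $w(Y)$. The expected profit is
\[
R(S)=\frac{1}{Z(S)}\sum_{Y\subseteq S}w(Y)r(Y),\qquad Z(S)=\sum_{Y\subseteq S}w(Y)\ge1,
\]
and the optimum is $R^*=\max_{S\subseteq\N}R(S)$. An assortment $S$ is a \emph{$c$-approximation} if $c\,R(S)\ge R^*$.

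A \emph{negative edge} is a pair $\{i,j\}$ of distinct products with $\theta_{ij}<0$. A product is \emph{contested} if it lies on a negative edge, and is a \emph{pure complement} otherwise. An assortment is \emph{saturated} if it contains every pure complement. We write $\Rsat$ for the largest profit of a saturated assortment.

In complexity statements, the input consists of the rational numbers $e^{\theta_{ii}}$, $e^{2\theta_{ij}}$ and $r_j$, written in binary. A class of instances is \emph{evaluable} if some algorithm, given an instance in the class, an assortment $S$ and $\varepsilon>0$, computes $R(S)$ within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

\subsection{Background on Correlations and Antichains}

A function of sets is called increasing if it is nondecreasing with respect to inclusion.

\begin{Theorem*}[Fortuin et al., 1971]
Suppose that a positive distribution $p$ on the subsets of a finite set satisfies $p(Y\cup Y')p(Y\cap Y')\ge p(Y)p(Y')$ for all $Y,Y'$. Then any two increasing functions have nonnegative covariance under $p$.
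\end{Theorem*}

\noindent The hypothesis holds for every Ising model without negative edges. We use the following conditional form, which is proved in Appendix~\ref{app:fkg}.

\begin{Lemma}\label{lem:fkg}
Let $T\subseteq S\subseteq\N$, and suppose that every negative edge contained in $S$ is contained in $T$. For $X\subseteq T$, let $\E_X$ denote the expectation over the basket $Y$ bought from $S$, conditional on $Y\cap T=X$. If $f$ and $g$ are increasing, then \emph{(a)} $\E_X[fg]\ge\E_X[f]\,\E_X[g]$, and \emph{(b)} $\E_X[f]$ is increasing in $X$.
\end{Lemma}

Recall that an antichain is a family of sets none of which contains another. Write $[k]=\{1,\dots,k\}$.

\begin{Definition}\label{def:gamma}
Let $\F$ be a nonempty antichain of subsets of $[k]$. A set $B\subseteq[k]$ is a \emph{spoiler} if it neither contains nor is contained in any member of $\F$. A set $A\subseteq[k]$ is \emph{clean} if none of its subsets is a spoiler. Nonnegative weights $(t_C)_{C\in\F}$ are \emph{feasible} if
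\[
\sum_{C\in\F:\ C\subseteq A}t_C\le1\qquad\text{for every clean set }A .
\]
The constant $\Gamma_k$ is the maximum of $\sum_{C\in\F}t_C$ over all such antichains and all feasible weights.
\end{Definition}

\noindent Every member of $\F$ is clean, so feasible weights are at most one. Thus $\Gamma_k\ge1$ is the largest value among finitely many bounded linear programs, and it is attained by rational weights.

\begin{Proposition}\label{prop:gamma}
We have $\Gamma_1=\Gamma_2=1$, $\Gamma_3=2$ and $\Gamma_4=4$. For every $k\ge2$,
\[
\Bigl(1-\frac{13}{k}\Bigr)\binom{k}{\lfloor k/2\rfloor}\le\Gamma_k\le\Bigl(1-\frac1{2k+1}\Bigr)\binom{k}{\lfloor k/2\rfloor}.
\]
\end{Proposition}

\noindent The proof is in Appendix~\ref{app:gamma}.

\section{Assortment Optimization with Few Substitutes}\label{sec:ao}

\subsection{The Price of Keeping All Complements}

Our first theorem identifies the worst-case loss from restricting attention to saturated assortments.

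\begin{Theorem}\label{thm:price}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Every instance with at most $k$ contested products satisfies $R^*\le\Gamma_k\Rsat$.
\item[(b)] For every $\varepsilon>0$, some such instance satisfies $R^*>(\Gamma_k-\varepsilon)\Rsat$.
\end{enumerate}
\end{Theorem}

\noindent Part (a) is proved in Appendix~\ref{app:upper} and part (b) in Appendix~\ref{app:lower}. Profits add over connected components (Vasilyev et al., 2025, Proposition~3), so part (a) also holds when each component has at most $k$ contested products.

Since $\Gamma_2=1$, the optimality of keeping all pure complements survives one negative edge.

\begin{Corollary}\label{cor:one}
If $\{u,v\}$ is the only negative edge, then one of $\N$, $\N\setminus\{u\}$ and $\N\setminus\{v\}$ is optimal.
\end{Corollary}

\noindent The fourth saturated assortment is not needed, because it is a subset of $\N\setminus\{u\}$, which contains no negative edge.

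The corollary clarifies Example~1 of Vasilyev et al.\ (2025). That example has one negative edge, and removing the pure complement $1$ from $\{1,2,3\}$ raises the profit from about $47$ to about $55$. Its optimal assortment, however, is $\{1,3\}$, with profit about $110$. An instance in which a pure complement must be removed needs at least three contested products.

\begin{Example}\label{ex:five}
Let $\N=\{1,\dots,5\}$, let $x$ be the indicator vector of a basket, and put $u=x_1+x_2+x_3$. Give the basket weight $\Lambda^{\sigma(x)}$, where $\Lambda$ is large and
\[
\sigma(x)=-u^2-u+5x_4(u-1)+x_5(3x_2+3x_3-4).
\]
Let $r_1=\Lambda$ and let all other margins be zero. Only products $1$, $2$ and $3$ are contested. The baskets with $\sigma>-2$ are the following:
\[
\begin{array}{c|cccccc}
Y&\emptyset&\{1,2,4\}&\{1,3,4\}&\{2,3,4\}&\{2,3,4,5\}&\N\\\hline
\sigma&0&-1&-1&-1&1&0
\end{array}
\]
As $\Lambda\to\infty$, we have $R(\{1,2,3,4\})\to2$ and $R(\N)\to1$. Every other assortment contains at most one listed basket with product $1$, and earns at most $1+o(1)$. Keeping the pure complement $5$ thus costs half of the profit in the limit.

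The same calculation applies if product $5$ is replaced by any fixed number of identical copies. Hence three negative edges can make it optimal to offer only four products out of $n$.
\end{Example}

The example explains Definition~\ref{def:gamma}. Profit comes from two patterns of contested products, $\{1,2\}$ and $\{1,3\}$. A saturated assortment that offers both patterns also offers the spoiler $\{2,3\}$, which product $5$ makes very attractive.

\subsection{The Approximation Threshold}

The harmful product in Example~\ref{ex:five} is easy to recognize. In general, recognizing such products is hard enough that no efficient algorithm improves on the guarantee of Theorem~\ref{thm:price}, unless $\mathrm P=\mathrm{NP}$.

\begin{Theorem}\label{thm:hard}
Fix $k\ge3$ and $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] On every evaluable class of instances with at most $k$ contested products, a $(\Gamma_k+\varepsilon)$-approximation can be found in polynomial time.
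\item[(b)] There is an evaluable class of instances with at most $k$ contested products on which it is NP-hard to find a $(\Gamma_k-\varepsilon)$-approximation.
\end{enumerate}
\end{Theorem}

\noindent Part (a) follows from Theorem~\ref{thm:price}(a): estimate the profits of the at most $2^k$ saturated assortments and return the one with the best estimate. Part (b) is proved in Appendix~\ref{app:lower}.

\subsection{Impact of the Number of Negative Edges}

An instance with $m$ negative edges has up to $2m$ contested products, so Theorem~\ref{thm:price} gives a factor of order $4^m/\sqrt m$. The correct base of the exponential is three.

For each negative edge, mark its first endpoint, its second endpoint, or neither, and then remove all marked products from $\N$. We call the resulting assortments \emph{trimmed}. They are saturated, and there are $3^m$ of them, counted with multiplicity. Put
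\[
\Delta_m=\max_{0\le d\le m}\binom md2^{m-d}=O(3^m/\sqrt m).
\]
A prime implicant of a Boolean function is a maximal subcube on which the function equals one. Let $\PI(m)$ be the largest number of prime implicants of a function of $m$ variables. Chandra and Markowsky (1978) proved that $\PI(m)=\Omega(3^m/m)$.

\begin{Theorem}\label{thm:edges}
Fix $m\ge2$ and $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] In every instance with $m$ negative edges, some trimmed assortment is a $\Delta_m$-approximation.
\item[(b)] Some instance with $m$ disjoint negative edges satisfies $R^*>(\PI(m)-\varepsilon)\Rsat$. Moreover, there is an evaluable class of such instances on which it is NP-hard to find a $(\PI(m)-\varepsilon)$-approximation.
\end{enumerate}
\end{Theorem}

\noindent Part (a) is proved in Appendix~\ref{app:edges} and part (b) in Appendix~\ref{app:lower}. The upper bound proofs also give guarantees that require no profit estimates (see Appendix~\ref{app:random}).

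\begin{Proposition}\label{prop:random}
Consider any instance with $k$ contested products and $m$ negative edges. A uniformly random saturated assortment has expected profit at least $2^{-k}R^*$. The trimmed assortment given by a uniformly random marking has expected profit at least $3^{-m}R^*$.
\end{Proposition}

\subsection{Construction of Worst-Case Instances}

All our lower bounds come from one construction. Its input is a finite object that prescribes the profitable patterns and their spoilers.

Let $H$ be a graph on a finite set $T$. We call $\Phi:2^T\to\mathbb Z$ \emph{$H$-representable} if
\begin{equation}\label{eq:rep}
\Phi(X)=Q(X)+\sum_{g=1}^s\max\{0,\ell_g(X)\},
\end{equation}
where
\[
Q(X)=\sum_{i\in X}a_i+\sum_{\{i,j\}\subseteq X}a_{ij},\qquad \ell_g(X)=\sum_{i\in X}b_{gi}-c_g .
\]
Here all coefficients are integers, $a_{ij}\ge0$ unless $\{i,j\}$ is an edge of $H$, $b_{gi}\ge0$, $c_g\ge1$, and $\ell_g(X)\ne0$ for all $X$.

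\begin{Definition}\label{def:trap}
A \emph{trap} on $H$ consists of families $\F,\G\subseteq2^T$, rational weights $t_C\ge0$ for $C\in\F$, and an $H$-representable function $\Phi$, such that:
\begin{enumerate}
\item[(i)] $\Phi\le0$ everywhere, $\Phi=0$ on $\G$, and $\Phi(X)<\Phi(C)$ whenever $C\in\F$ and $C\subsetneq X$;
\item[(ii)] no member of $\G$ is contained in a member of $\F$;
\item[(iii)] $\sum_{C\in\F:\,C\subseteq A}t_C\le1$ for every $A\subseteq T$ that contains no member of $\G$.
\end{enumerate}
The \emph{value} of the trap is $\sum_{C\in\F}t_C$.
\end{Definition}

\begin{Lemma}\label{lem:traps}
The complete graph on $k$ vertices has a trap of value $\Gamma_k$. A matching with $m$ edges has a trap of value $\PI(m)$.
\end{Lemma}

\noindent The proof is in Appendix~\ref{app:traps}. We combine a trap with a \emph{weighted hypergraph} $(V,\mathcal E,\omega)$, whose edges are nonempty and whose nonnegative rational vertex weights sum to one. A set of vertices is independent if it contains no edge.

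\begin{Proposition}\label{prop:red}
Fix a trap of value $\gamma\ge1$ on $H$, an integer $q\ge2$, and a rational $\eta\in(0,1)$. A weighted hypergraph with edges of size at most $q$ can be transformed in polynomial time into an instance whose products include $T$ and whose negative edges are the pairs with $a_{ij}<0$, such that:
\begin{enumerate}
\item[(a)] $R^*\ge\gamma\,\omega(I)/(1+\eta)$ for every independent set $I$;
\item[(b)] $R^*\le1+\eta$ if every independent set has weight at most $1/\gamma$;
\item[(c)] $\Rsat\le1+\eta$ if the hypergraph has at least one edge;
\item[(d)] the resulting instances form an evaluable class.
\end{enumerate}
\end{Proposition}

\noindent The proof is in Appendix~\ref{app:red}, and its idea is as follows. Each vertex of the hypergraph earns its share of the profit only if certain pure complements, called selectors, are offered. Offering the selectors of all vertices of an edge activates the spoilers in $\G$. The retailer must therefore either avoid the spoilers, which caps the profit at about one, or find a heavy independent set.

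The difficulty is to exclude a third option: removing the auxiliary products that implement the terms $\max\{0,\ell_g\}$. Requiring all of these products in each profitable basket would distort $\Phi$ too much. We instead split each term among $P^2$ products, indexed by the points of a finite plane, and require only those on one line. A line has just $P$ points, so the distortion is small. Yet removing many more than $P$ points destroys almost all lines, and with them almost all profit.

\section{Conclusions and Future Work}\label{sec:concl}

We have measured how the rule of keeping every complement deteriorates as substitutes enter the Ising model. With nonnegative margins, the rule remains optimal with one negative edge, and its worst-case loss with $k$ contested products is exactly $\Gamma_k$. For fixed $k\ge3$, no polynomial-time algorithm has a better constant guarantee unless $\mathrm P=\mathrm{NP}$, even when profits are easy to estimate.

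Several questions remain. We have not determined the exact threshold for $m$ negative edges, and it would be interesting to know whether it equals $\PI(m)$. Without profit estimates, our guarantee $2^k$ exceeds $\Gamma_k$ by a factor of order $\sqrt k$. Finally, our worst-case instances have strong interactions and widely varying margins. They do not preclude better guarantees when these quantities are bounded, as they may be in models fitted to sales data.

\appendix

\section{Proof of Lemma~\ref{lem:fkg}}\label{app:fkg}

Given $Y\cap T=X$, the set $Y'=Y\setminus T$ follows an Ising model $p_X$ on $S\setminus T$ with no negative edges and with diagonal parameters $\theta_{ii}+2\sum_{j\in X}\theta_{ij}$. Part (a) is the theorem of Fortuin et al.\ applied to $p_X$.

For $X\subseteq X'$, the distribution $p_{X'}$ is proportional to $\varphi\,p_X$, where
\[
\varphi(Y')=\exp\Bigl(2\sum_{i\in Y'}\sum_{j\in X'\setminus X}\theta_{ij}\Bigr).
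\]
This function is increasing, since no negative edge joins $T$ to $S\setminus T$. Using $f(X'\cup Y')\ge f(X\cup Y')$ and then part (a), we obtain $\E_{X'}[f]\ge\E_X[f\varphi]/\E_X[\varphi]\ge\E_X[f]$. \qed

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}

\noindent\textit{Lower bound.} Pikhurko (2025, Theorem~1.1) proved the following for all $k>j\ge1$: there is a family $\G$ of at most $\frac{6.239}{j+1}\binom kj$ subsets of $[k]$ of size $j$ such that every set of size $j+1$ contains a member of $\G$.

Take $j=\lceil k/2\rceil$, and let $\F$ consist of the remaining sets of size $j$. We may assume $k>13$, so that $\F$ is nonempty. Every member of $\G$ is a spoiler. A set that contains two members of $\F$ has size at least $j+1$, and so is not clean. Unit weights are therefore feasible, and $\Gamma_k\ge|\F|\ge(1-13/k)\binom kj$.

\smallskip
\noindent\textit{Upper bound.} Fix $\F$ and feasible weights. The bound is immediate if $|\F|=1$, so assume that $\emptyset,[k]\notin\F$. Let $\pi$ be a uniformly random maximal chain of subsets of $[k]$. Let $t(\pi)$ be the weight of the member of $\F$ on $\pi$, or zero if there is none. Then
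\begin{equation}\label{eq:lym}
\tau:=\E[t(\pi)]=\sum_{C\in\F}t_C\Big/\binom{k}{|C|}\ \ge\ \sum_{C\in\F}t_C\Big/\binom{k}{\lfloor k/2\rfloor}.
\end{equation}
For $A\subseteq[k]$, let $J_A=\{y\in A:A\setminus\{y\}\in\F\}$. Consider only sets with $J_A\ne\emptyset$. These have $|A|\ge2$. With $a(A)=|A|^{-1}\sum_{y\in J_A}t_{A\setminus\{y\}}$, we have $\tau=\sum_A\Pr(A\in\pi)\,a(A)$. For each such $A$, we define an event $E_A$ satisfying
\begin{equation}\label{eq:loss}
\E\bigl[(1-t(\pi))\mathbf 1_{E_A}\bigr]\ge\Pr(A\in\pi)\,a(A)/k .
\end{equation}

If $J_A=A$, let $E_A$ be the event $A\in\pi$. The set $A$ contains a member of $\F$, and each of its proper subsets is contained in one. Hence $A$ is clean and $a(A)\le1/2$. The conditional mean of $1-t(\pi)$ is $1-a(A)\ge a(A)$, which gives \eqref{eq:loss}.

If $J_A\ne A$, let $E_A$ be the event that $\pi$ contains $A$, $A\setminus\{x\}$ and $A\setminus\{x,y\}$ for some $x\in A\setminus J_A$ and $y\in J_A$. Such a chain misses $\F$, because $A\setminus\{x\}\notin\F$ and all its other sets strictly contain, or are strictly contained in, $A\setminus\{y\}\in\F$. Moreover,
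\[
\Pr(E_A\mid A\in\pi)=\frac{(|A|-|J_A|)\,|J_A|}{|A|(|A|-1)}\ge\frac{|J_A|}{k|A|}\ge\frac{a(A)}k ,
\]
so \eqref{eq:loss} holds again.

In both cases, $E_A$ implies that $A$ is the first or second set on $\pi$ that strictly contains a member of $\F$. Each chain thus belongs to at most two of these events. Summing \eqref{eq:loss} gives $2(1-\tau)\ge\tau/k$, that is, $\tau\le2k/(2k+1)$. The bound follows from \eqref{eq:lym}.

\smallskip
\noindent\textit{Small values.} The family of all sets of a given size has no spoilers, so its total feasible weight is at most one. For $k\le2$, every other antichain has one member. For $k=3$, every other antichain has at most two members, and unit weights are feasible for $\{\{1,2\},\{1,3\}\}$.

For $k=4$, an antichain containing a set whose size is not two has at most four members. An antichain of five or six pairs contains a triangle. The vertex set of that triangle is clean, so the total weight is at most $1+3$. Finally, unit weights are feasible for the four edges of a four-cycle, since every triple contains a diagonal, which is a spoiler. \qed

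\section{Proof of Theorem~\ref{thm:price}(a)}\label{app:upper}

Let $T$ be the set of contested products and let $U=\N\setminus T$. By adding new isolated products of zero margin to $T$, we may assume that $|T|=k$. Write $K=\Rsat$ and fix an assortment $S$.

For $X\subseteq T$, let $w_X$ be the total weight of the baskets $Y\subseteq\N$ with $Y\cap T=X$. With $\E_X$ taken under the full assortment, put
\[
\rho_X=\E_X[r(Y)],\qquad h_X=\E_X[\mathbf 1_{Y\subseteq S}].
\]
By Lemma~\ref{lem:fkg}, $\rho_X$ is increasing in $X$, $h_X$ is decreasing in $X$, and
\begin{equation}\label{eq:classes}
Z(S)=\sum_Xw_Xh_X,\qquad R(S)Z(S)\le\sum_Xw_Xh_X\rho_X .
\end{equation}
The inequalities $R(U\cup A)\le K$ can be written as
\begin{equation}\label{eq:constraints}
\sum_{X\subseteq A}w_X(\rho_X-K)\le0\qquad\text{for all }A\subseteq T.
\end{equation}

We have $h_X=\int_0^1\mathbf 1_{h_X>y}\,dy$, and each family $\{X:h_X>y\}$ is closed under taking subsets. By \eqref{eq:classes}, it suffices to prove that every family $\mathcal D$ closed under taking subsets satisfies
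\begin{equation}\label{eq:down}
\sum_{X\in\mathcal D}w_X(\rho_X-K)\le(\Gamma_k-1)K\sum_{X\in\mathcal D}w_X .
\end{equation}

The family $\mathcal P=\{X:\rho_X>K\}$ is closed under taking supersets. If $\mathcal D\cap\mathcal P$ is empty, then \eqref{eq:down} is immediate. Otherwise, let $\F$ be the antichain of maximal members of $\mathcal D\cap\mathcal P$, and assign each $X\in\mathcal D\cap\mathcal P$ to one member of $\F$ that contains it. Define
\[
\tau_C=\sum_{X\text{ assigned to }C}w_X(\rho_X-K)>0,\qquad d=\sum_{X\in\mathcal D\setminus\mathcal P}w_X(K-\rho_X).
\]

Let $A$ be clean for $\F$. A set $X\subseteq A$ outside $\mathcal P$ cannot contain a member of $\F$. Since it is not a spoiler, it is contained in a member of $\F$, and hence lies in $\mathcal D$. The nonpositive terms in \eqref{eq:constraints} therefore sum to at least $-d$. The positive terms include all those counted in $\tau_C$ for $C\subseteq A$. Consequently,
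\[
\sum_{C\in\F:\ C\subseteq A}\tau_C\le d .
\]
Taking $A\in\F$ shows that $d>0$. The weights $\tau_C/d$ are thus feasible, and $\sum_C\tau_C\le\Gamma_kd$.

The left-hand side of \eqref{eq:down} equals $\sum_C\tau_C-d\le(\Gamma_k-1)d$. Since $\rho_X\ge0$, we also have $d\le K\sum_{X\in\mathcal D}w_X$. This proves \eqref{eq:down}. \qed

\section{Proof of Theorem~\ref{thm:edges}(a)}\label{app:edges}

Let $K$ be the largest profit of a trimmed assortment, and fix $S$. For a nonempty family $\mathcal A$ of baskets, let $w(\mathcal A)$ be its total weight, and let $h(\mathcal A)$ be the fraction of that weight carried by subsets of $S$.

Order the negative edges as $e_1,\dots,e_m$, and choose an endpoint $v_i$ of each $e_i$. For $0\le j\le m$, define
\[
S_j=\N\setminus\{v_i:i>j\},\qquad T_j=e_1\cup\dots\cup e_j,\qquad \Omega_j=\{Y:T_j\subseteq Y\subseteq S_j\}.
\]
The assortments $S_j$ are trimmed and nested. Let $J$ be the set of indices with $\Omega_j\ne\emptyset$, and note that $0\in J$. For $j\in J\setminus\{0\}$, let $j^-$ be the preceding index in $J$, and let $\mathcal L_j$ consist of the baskets contained in $S_j$ but not in $S_{j^-}$. Put $\mathcal L_0=\Omega_0$. The families $\mathcal L_j$ are disjoint. Also $\Omega_j\subseteq\mathcal L_j$, because $v_j\in T_j\setminus S_{j^-}$ for $j>0$.

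For $j\in J$, Lemma~\ref{lem:fkg} applies to $T_j\subseteq S_j$, and $\Omega_j$ is the class with the largest possible intersection with $T_j$. By part (b) of the lemma,
\begin{equation}\label{eq:top}
h_j:=h(\Omega_j)\le h(\mathcal A)
\end{equation}
for every nonempty $\mathcal A\subseteq2^{S_j}$ in which membership depends only on the intersection with $T_j$. Since $S_j\setminus S_{j^-}\subseteq T_j$ and $T_{j^-}\subseteq T_j$, both $\mathcal L_j$ and $\Omega_{j^-}$ are such families. Thus $h_j\le h(\mathcal L_j)$, and $(h_j)_{j\in J}$ is nonincreasing.

Let $n_j=\sum_{Y\in\Omega_j}w(Y)r(Y)$. Margins are nonnegative, so for each $j\in J$,
\[
\sum_{i\in J,\ i\le j}n_i\le R(S_j)Z(S_j)\le K\sum_{i\in J,\ i\le j}w(\mathcal L_i).
\]
Applying Lemma~\ref{lem:fkg}(a), then summation by parts, and then \eqref{eq:top}, we obtain
\begin{equation}\label{eq:chain}
\sum_{j\in J}\ \sum_{Y\in\Omega_j,\ Y\subseteq S}w(Y)r(Y)\le\sum_{j\in J}h_jn_j\le K\sum_{j\in J}h_jw(\mathcal L_j)\le KZ(S).
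\end{equation}

Now choose the order and the endpoints independently and uniformly at random. Suppose that a basket $Y$ contains exactly $d$ negative edges. It belongs to $\Omega_d$ if these edges come first and the chosen endpoint of every other edge lies outside $Y$. This has probability at least $\binom md^{-1}2^{-(m-d)}\ge1/\Delta_m$. Taking expectations in \eqref{eq:chain} gives $R(S)Z(S)/\Delta_m\le KZ(S)$. \qed

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

In the notation of Appendix~\ref{app:upper}, we have $w_X\rho_X\le R(U\cup X)Z(U\cup X)$ and
\[
h_XZ(U\cup X)\le\sum_{X'\subseteq X}w_{X'}h_{X'}\le Z(S).
\]
Hence \eqref{eq:classes} gives $R(S)\le\sum_{X\subseteq T}R(U\cup X)$, which is the first claim.

In the notation of Appendix~\ref{app:edges}, apply \eqref{eq:top} with $\mathcal A=2^{S_j}$. It gives $h_jn_j\le h_jZ(S_j)R(S_j)\le Z(S)R(S_j)$, so the baskets in $\Omega_j$ contribute at most $R(S_j)$ to $R(S)$. Each of the $3^m$ markings determines one pair $(\Omega_j,S_j)$, by listing first the edges for which neither endpoint is chosen. Every basket lies in at least one of the resulting families. Thus $R(S)$ is at most the sum of the profits of the $3^m$ trimmed assortments. \qed

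\section{Proof of Lemma~\ref{lem:traps}}\label{app:traps}

\noindent\textit{The complete graph.} Take an antichain $\F$ and rational weights that attain $\Gamma_k$, and let $\G$ be the family of all spoilers. Set $\Phi(X)=0$ for $X\in\G$ and $\Phi(X)=-|X|$ otherwise. A set that contains a member of $\F$ is not a spoiler, which gives (i). Conditions (ii) and (iii) follow from Definition~\ref{def:gamma}.

It remains to represent $\Phi$. Since $\Phi(\emptyset)=0$, M\"obius inversion writes $\Phi$ as an integer combination of the functions $\mathbf 1_{W\subseteq X}$ with $W\ne\emptyset$. Fix $W$, put $u=|X\cap W|$, and let $f_i(u)=\max\{0,2u-2i+1\}$. The sum of the first $u$ odd numbers is $u^2$, so $\sum_{i=1}^{|W|}f_i(u)=u^2$. Therefore
\[
\mathbf 1_{W\subseteq X}=f_{|W|}(u),\qquad-\mathbf 1_{W\subseteq X}=-u^2+\sum_{i=1}^{|W|-1}f_i(u).
\]
Both expressions have the form \eqref{eq:rep} on the complete graph, and the affine functions in them take only odd values. Sums of representable functions are representable, so $\Phi$ is representable.

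\smallskip
\noindent\textit{The matching.} Let the edges be $\{u_i,v_i\}$ for $i\in[m]$. Identify a subcube $a\in\{0,1,*\}^m$ with the set
\[
\{u_i:a_i\in\{1,*\}\}\cup\{v_i:a_i\in\{0,*\}\}.
\]
This is an order isomorphism between the subcubes and the subsets of $T$ that meet every edge. Take a Boolean function with $\PI(m)$ prime implicants. Let $\F$ consist of these implicants, with unit weights, and let $\G$ consist of the points at which the function is zero.

Condition (ii) is clear. A set that contains two distinct prime implicants is a subcube strictly larger than each of them. It therefore contains a zero of the function, which gives (iii).

Let $e(X)$ be the number of edges contained in $X$, and define
\[
\Phi(X)=-m|X|-2e(X)+\max\{0,(m+1)|X|-m\}.
\]
This has the form \eqref{eq:rep}, and $\Phi(\emptyset)=0$. For $X\ne\emptyset$, we have $\Phi(X)=|X|-2e(X)-m$, which is minus the number of edges that do not meet $X$ in exactly one vertex. On a subcube, $\Phi$ is thus minus the dimension. Condition (i) follows. \qed

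\section{Proof of Proposition~\ref{prop:red}}\label{app:red}

\noindent\textit{Parameters.} Write $\Phi$ as in \eqref{eq:rep}. Let $k=|T|$, $L=\sum_g\max_X|\ell_g(X)|$ and $N_0=|\G||\mathcal E|$. Choose a prime $P$ such that
\begin{equation}\label{eq:par}
P^2>k+PL+\mu N_0(3q+4k),\qquad\text{where }\mu=k+1+\lceil\gamma\rceil PL .
\end{equation}
The right-hand side is affine in $P$, so we may take $P=O(|\mathcal E|+1)$.

By a \emph{line} we mean one of the $P^2$ sets $\{(x,ax+b):x\in\mathbb F_P\}$ in the plane $\mathbb F_P^2$. A random line contains a given point with probability $1/P$, and two given points with probability at most $1/P^2$. Its number of points in a nonempty set $D$ therefore has mean $|D|/P$ and variance at most $|D|/P$. By Chebyshev's inequality,
\begin{equation}\label{eq:lines}
\text{the fraction of lines that avoid $D$ is at most }P/|D| .
\end{equation}

\smallskip
\noindent\textit{Products.} In addition to $T$, the instance has three kinds of products.
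\begin{itemize}
\item There is a \emph{gate} $(g,p)$ for every $g\in[s]$ and every point $p\in\mathbb F_P^2$.
\item There is a \emph{selector} $(B,e,v)$ for every $B\in\G$, $e\in\mathcal E$ and $v\in e$. The selectors with the same pair $(B,e)$ form a \emph{group}, so there are $N_0$ groups.
\item There is a \emph{premium product} $z=(C,v,\lambda)$ for every $C\in\F$, $v\in V$ and line $\lambda$. Its \emph{core} $K_z$ consists of $C$, all gates $(g,p)$ with $p\in\lambda$, and all selectors with last coordinate $v$.
\end{itemize}

\smallskip
\noindent\textit{Weights.} Consider a basket $Y$ and let $X=Y\cap T$. If $Y$ contains $j$ selectors of the group $(B,e)$, put
\[
\psi_{B,e}(Y)=j\,\bigl(2j-2|e|+1-4|B\setminus X|\bigr).
\]
Define the integer scores
\begin{align*}
\sigma_0(Y)&=P^2Q(X)-|X|+\sum_{\text{gates }(g,p)\in Y}\ell_g(X)+\mu\sum_{B,e}\psi_{B,e}(Y),\\
\sigma(Y)&=\sigma_0(Y)-M\sum_{\text{premium }z\in Y}\bigl(1+|K_z\setminus Y|\bigr).
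\end{align*}
Here $M\ge3$ is a polynomially bounded integer with $|\sigma_0|\le M/3$ everywhere. Let $n$ be the total number of products, let $\Lambda=4^n\lceil\gamma/\eta\rceil$, and set $w(Y)=\Lambda^{\sigma(Y)}$.

The score $\sigma$ is a quadratic polynomial in the indicator vector of $Y$, with no constant term. Apart from those in $P^2Q$, all coefficients of products of two distinct variables are nonnegative. Hence $w$ defines an Ising model with the required negative edges.

We use three properties of the scores.
\begin{enumerate}
\item[(S1)] We have $P^2Q(X)+\sum_{(g,p)\in Y}\ell_g(X)\le P^2\Phi(X)$. Equality holds when $Y$ contains exactly the gates with $\ell_g(X)>0$.
\item[(S2)] If $B\subseteq X$ and $j=|e|$, then $\psi_{B,e}=|e|\in[1,q]$. In every other case, $\psi_{B,e}\le-j$.
\item[(S3)] If $B\not\subseteq X$, the value of $\psi_{B,e}$ at $j=1$ is at least $-(2q+4k)$ and exceeds its value at every $j$ with $2\le j\le|e|$. Indeed, the latter value minus the former equals $(j-1)(2j-2|e|+3-4|B\setminus X|)<0$.
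\end{enumerate}

\smallskip
\noindent\textit{The dominant basket of a premium product.} For $z=(C,v,\lambda)$, let
\[
Y_z=\{z\}\cup K_z\cup\{(g,p):\ell_g(C)>0\}.
\]
We claim that every other basket $Y$ containing $z$ satisfies $\sigma(Y)\le\sigma(Y_z)-1$.

Note that $\sigma(Y_z)\ge-4M/3$. If $Y$ contains a second premium product or misses part of $K_z$, then $\sigma(Y)\le-5M/3$, and the claim holds. Otherwise, $\sigma(Y)=\sigma_0(Y)-M$ and $X\supseteq C$.

Suppose first that $X=C$. The gates and groups then contribute separately to $\sigma_0$. No $\ell_g(C)$ is zero, so $Y_z$ makes the unique best choice for each gate outside $K_z$. By condition (ii), no $B\in\G$ is contained in $C$. The core contains at most one selector from each group, so by (S2) and (S3), adding selectors to those of $K_z$ strictly lowers the score. Hence $\sigma_0(Y)<\sigma_0(Y_z)$.

Suppose next that $X\supsetneq C$. Condition (i) gives $\Phi(X)\le\Phi(C)-1$. A line has $P$ points, so (S1)--(S3) give
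\begin{align*}
\sigma_0(Y)&\le P^2\Phi(C)-P^2+\mu N_0q,\\
\sigma_0(Y_z)&\ge P^2\Phi(C)-k-PL-\mu N_0(2q+4k).
\end{align*}
By \eqref{eq:par}, we again have $\sigma_0(Y)<\sigma_0(Y_z)$. The claim follows because scores are integers.

\smallskip
\noindent\textit{Margins.} For $z=(C,v,\lambda)$, let $\alpha_z=t_C\,\omega(v)/P^2$ and $r_z=\alpha_z/w(Y_z)$. All other margins are zero. All exponents of $\Lambda$ are polynomially bounded and $\log\Lambda=O(n)$, so the instance can be written down in polynomial time.

For an assortment $S$, let $\alpha(S)$ be the sum of $\alpha_z$ over all $z$ with $Y_z\subseteq S$. Since $\sum_z\alpha_z=\gamma$ and there are at most $2^n$ baskets, the claim yields
\begin{equation}\label{eq:num}
\alpha(S)\le R(S)Z(S)\le\alpha(S)+\gamma2^n/\Lambda\le\alpha(S)+\eta .
\end{equation}

\smallskip
\noindent\textit{Proof of (a).} Let $S$ consist of all products except the selectors $(B,e,v)$ with $v\notin I$. Then $\alpha(S)\ge\gamma\,\omega(I)$. Since $I$ is independent, no group is contained in $S$, and (S2) gives $\psi_{B,e}\le-j$ for every basket in $S$.

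Every nonempty basket $Y\subseteq S$ has $\sigma(Y)\le-1$. If it contains a premium product, then $\sigma(Y)\le-2M/3$. If it does not and $X\ne\emptyset$, then $\sigma(Y)\le P^2\Phi(X)-|X|\le-1$. In the remaining case, $Y$ consists of gates and selectors, and each gate and each nonempty group contributes at most $-1$. Thus $Z(S)\le1+2^n/\Lambda\le1+\eta$, and (a) follows from \eqref{eq:num}.

\smallskip
\noindent\textit{Proof of (b) and (c).} For an assortment $S$, let $V_S$ be the set of vertices all of whose selectors belong to $S$. We show that $R(S)\le1+\eta$ whenever $V_S$ has weight at most $1/\gamma$ or contains an edge. This covers every assortment in (b). It also covers every saturated assortment in (c), because selectors are pure complements, and so $V_S=V$.

If $\alpha(S)\le1$, the bound follows from \eqref{eq:num} and $Z(S)\ge1$. Suppose that $\alpha(S)>1$. Let $D$ be the set of points $p$ for which some gate $(g,p)$ is missing from $S$, and let $\beta$ be the fraction of lines that avoid $D$. Since $K_z\subseteq Y_z$,
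\[
1<\alpha(S)\le\Bigl(\sum_{C\in\F:\ C\subseteq S}t_C\Bigr)\,\omega(V_S)\,\beta .
\]
The first factor is at most $\gamma$, and the other two are at most one. This has three consequences:
\begin{itemize}
\item the first factor exceeds one, so $S$ contains some $B\in\G$ by condition (iii);
\item $\omega(V_S)>1/\gamma$, so $V_S$ contains an edge $e$;
\item $\beta>1/\gamma$, so $|D|\le\gamma P$ by \eqref{eq:lines}.
\end{itemize}
Consider the basket made of $B$, the group $(B,e)$, and all gates in $S$ with $\ell_g(B)>0$. It is contained in $S$. Since $\Phi(B)=0$, its score is at least $-k-|D|L+\mu\ge1$. Hence $Z(S)\ge\Lambda$, and \eqref{eq:num} gives $R(S)\le(\gamma+\eta)/\Lambda\le1$.

\smallskip
\noindent\textit{Proof of (d).} Write $R(S)=\sum_{z\in S}r_zZ_z(S)/Z(S)$, where $z$ ranges over premium products and $Z_z(S)$ is the total weight of the baskets in $S$ that contain $z$. Adding a premium product to any basket multiplies its weight by at most $1/\Lambda$. Discard from $Z(S)$ all baskets with a premium product, and from $Z_z(S)$ all baskets with a premium product other than $z$. Each sum decreases by a factor of at most $(1+1/\Lambda)^n\le1+2^{-n}$.

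For each of the at most $2^k$ choices of $X$, the remaining sums factor over individual gates and over groups of at most $q$ selectors. They can therefore be computed exactly in polynomial time, which gives $R(S)$ within a factor $1+2^{-n}$. If the requested accuracy is $\varepsilon<2^{-n}$, enumerating all baskets takes time polynomial in the input size and $1/\varepsilon$. \qed

\section{Proofs of Theorems~\ref{thm:price}(b), \ref{thm:hard}(b) and \ref{thm:edges}(b)}\label{app:lower}

Take a trap from Lemma~\ref{lem:traps}, of value $\gamma=\Gamma_k$ or $\gamma=\PI(m)$. In the first case, Proposition~\ref{prop:red} produces instances with at most $k$ contested products. In the second case, their negative edges are exactly the $m$ edges of the matching.

\smallskip
\noindent\textit{Loss of saturated assortments.} Apply Proposition~\ref{prop:red} to the hypergraph with $q$ vertices of equal weight and a single edge that contains all of them. Parts (a) and (c) give
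\[
R^*\ge\frac{\gamma(1-1/q)}{1+\eta},\qquad\Rsat\le1+\eta .
\]
For large $q$ and small $\eta$, it follows that $R^*>(\gamma-\varepsilon)\Rsat$.

\smallskip
\noindent\textit{Hardness.} We use the gap version of the main result of Dinur et al.\ (2005); see Theorem~4.1 and Lemmas~4.2 and~4.3 of its arXiv version.

\begin{Theorem*}[Dinur et al., 2005]
For every integer $q\ge3$ and every $\delta>0$, it is NP-hard to distinguish the following two cases for a weighted hypergraph with edges of size at most $q$: some independent set has weight at least $1-\frac1{q-1}-\delta$, or every independent set has weight at most $\delta$.
\end{Theorem*}

\noindent Choose $q$ large, and $\delta\le1/\gamma$ and $\eta$ small, so that
\[
\frac{\gamma}{1+\eta}\Bigl(1-\frac1{q-1}-\delta\Bigr)>(\gamma-\varepsilon)(1+2\eta).
\]
Apply Proposition~\ref{prop:red}. In the first case, part (a) shows that every $(\gamma-\varepsilon)$-approximation has profit greater than $1+2\eta$. In the second case, part (b) shows that every assortment has profit at most $1+\eta$. By part (d), the instances form an evaluable class, so the profit of a returned assortment can be estimated accurately enough to tell the two cases apart. Finding a $(\gamma-\varepsilon)$-approximation on this class is therefore NP-hard. \qed

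\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aouad, A., Farias, V., Levi, R., and Segev, D. (2018). The approximability of assortment optimization under ranking preferences. \textit{Operations Research}, 66(6).

Chandra, A. K. and Markowsky, G. (1978). On the number of prime implicants. \textit{Discrete Mathematics}, 24(1):7--11.

Chen, X., Li, J., Li, M., Zhao, T., and Zhou, Y. (2022). Assortment optimization under the multivariate MNL model. arXiv:2209.15220.

Chen, Z. and Mossel, E. (2024). Influence maximization in Ising models. \textit{Innovations in Theoretical Computer Science}. arXiv:2309.05206.

Chor, B. and Goldreich, O. (1989). On the power of two-point based sampling. \textit{Journal of Complexity}, 5(1).

Dinur, I., Guruswami, V., Khot, S., and Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. \textit{SIAM Journal on Computing}, 34(5). arXiv:cs/0304026.

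Fortuin, C. M., Kasteleyn, P. W., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. \textit{Communications in Mathematical Physics}, 22:89--103.

Goldberg, L. A. and Jerrum, M. (2007). The complexity of ferromagnetic Ising with local fields. \textit{Combinatorics, Probability and Computing}, 16(1).

He, T., Wu, Z., and Zhang, Y. (2026). Assortment optimization under logit-based multi-purchase choice models. arXiv:2603.26056.

Ishikawa, H. (2011). Transformation of general binary MRF minimization to the first-order case. \textit{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 33(6).

Jasin, S., Lyu, C., Najafi, S., and Zhang, H. (2024). Assortment optimization with multi-item basket purchase under multivariate MNL model. \textit{Manufacturing \& Service Operations Management}, 26(1).

Lubell, D. (1966). A short proof of Sperner's lemma. \textit{Journal of Combinatorial Theory}, 1(2):299.

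Pikhurko, O. (2025). Constructions of Tur\'an systems that are tight up to a multiplicative constant. \textit{Advances in Mathematics}. arXiv:2406.07443.

Russell, G. J. and Petersen, A. (2000). Analysis of cross category dependence in market basket selection. \textit{Journal of Retailing}, 76(3).

Tulabandhula, T., Sinha, D., Karra, S. R., and Patidar, P. (2023). Multi-purchase behavior: Modeling, estimation, and optimization. \textit{Manufacturing \& Service Operations Management}, 25(6).

Vasilyev, A., Maier, S., and Seifert, R. W. (2025). Assortment optimization given basket shopping behavior using the Ising model. arXiv:2502.16260.

\endgroup
\end{document}
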